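\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\Lop}{\mathscr{L}}
\newcommand{\Kop}{\mathscr{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Rot}{\operatorname{Rot}}

\begin{document}

\title[KL-divergence along segments of Jacobians]{Flexibility and rigidity of the KL-divergence along segments of H\"older Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

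\begin{abstract}
Let $\mu_*$ be a H\"older equilibrium probability for the shift on $\{1,\dots,d\}^{\mathbb N}$, $d\ge2$. Lopes and Ruggiero studied the minimization of $D_{KL}(\mu_J\,|\,\mu_*)$ when the Jacobian $J$ ranges over a convex set. We show that the function to be minimized is almost arbitrary. Every real-analytic function on $[0,1]$ with values strictly between $0$ and the supremum of the divergence is realized exactly along a line of H\"older Jacobians, after subtraction of an arbitrarily small multiple of the binary entropy function. The H\"older exponent depends on the data. The same holds with several parameters.

In the opposite direction, we prove that along every line of H\"older Jacobians the divergence is singular at both points where positivity is lost. Hence the correction term cannot be dropped in general, and the divergence is never constant on a segment. It follows that the sets of minimizers on a segment are exactly the nonempty finite sets. On general convex sets, every nonempty compact subset of a Euclidean space occurs up to homeomorphism. No Pythagorean inequality with a fixed exponent holds on all segments, even when the minimizer is unique.
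\end{abstract}

\maketitle

\section{Introduction}

An information projection is the point of a given set which is closest, in the sense of the Kullback--Leibler divergence, to a fixed probability. On a convex set of distributions it is unique and satisfies a Pythagorean inequality \cite{Cs}. Convex combinations of distinct equilibrium probabilities are not ergodic, so Lopes and Ruggiero \cite[Section 5]{LR} proposed to take convex combinations of their Jacobians instead. The purpose of this article is to find out how much of the classical theory survives this change.

We work with the shift $\sigma$ on $\Omega=\{1,\dots,d\}^{\mathbb N}$, $d\ge 2$. A \emph{Jacobian} is a positive H\"older function $J$, of any exponent, such that $\sum_aJ(ax)=1$ for all $x$. We write $\mu_J$ for the equilibrium probability of $\log J$. Fix a Jacobian $J_*$ and set $\mu_*=\mu_{J_*}$. For an invariant probability $\nu$ with entropy $h(\nu)$, put
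\[
D_{KL}(\nu\,|\,\mu_*)=-h(\nu)-\int\log J_*\,d\nu,\qquad D_*=\sup_\nu D_{KL}(\nu\,|\,\mu_*)\in(0,\infty).
\]
When $\nu=\mu_J$ this is $\int(\log J-\log J_*)\,d\mu_J$, the divergence used in \cite{LR}.

Two problems are posed in \cite{LR} for a compact convex set $\Theta$ of Jacobians. The \emph{First problem} is to minimize $D_{KL}(\mu_*\,|\,\mu_J)$ over $J\in\Theta$. This function is strictly convex in $J$, so the solution is unique. The \emph{Second problem} is to minimize
\begin{equation}\label{second}
J\in\Theta\longmapsto D_{KL}(\mu_J\,|\,\mu_*).
\end{equation}
For \eqref{second}, the authors of \cite{LR} study the first derivative along segments. They give a Markov example in which this derivative is positive at one end of a segment and the Pythagorean inequality nevertheless fails. We shall see that there is no convexity in \eqref{second}, and that analyticity and a singularity at the boundary are close to being the only constraints.

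\begin{definition}
An \emph{affine family} is a family $\J_\lambda=\J_0+\sum_{i=1}^k\lambda_i\xi_i$, $\lambda\in[0,1]^k$, where $\J_0,\xi_1,\dots,\xi_k$ are H\"older, the $\xi_i$ are linearly independent, and $\J_\lambda$ is a Jacobian for $\lambda\in(0,1)^k$. We write $\mu_\lambda=\mu_{\J_\lambda}$. A \emph{segment} is the convex hull of two distinct Jacobians. A function is \emph{analytic} on $[0,1]^k$ if it is real-analytic on a neighborhood of this cube.
\end{definition}

We can prescribe finitely many integrals together with the divergence. Given a H\"older map $\Phi:\Omega\to\R^r$, $r\ge0$, set
\[
\cE(\nu)=\Big(\int\Phi\,d\nu,\ D_{KL}(\nu\,|\,\mu_*)\Big)\in\R^{r+1}.
\]
Let $\cR$ be the set of values of $\cE$ on invariant probabilities. It is convex because $\cE$ is affine. When $r=0$ its interior is $(0,D_*)$. For $\lambda,\lambda'\in(0,1)^k$ put
\begin{align*}
\cH(\lambda)&=-\sum_{i=1}^k\big[\lambda_i\log\lambda_i+(1-\lambda_i)\log(1-\lambda_i)\big],\\
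\mathcal D(\lambda\,|\,\lambda')&=\sum_{i=1}^k\Big[\lambda_i\log\frac{\lambda_i}{\lambda_i'}+(1-\lambda_i)\log\frac{1-\lambda_i}{1-\lambda_i'}\Big].
\end{align*}

Our first main result is:

\begin{theorem}\label{flex}
Let $k\ge1$ and let $K$ be a compact subset of the interior of $\cR$. There is $L_0$ with the following property. For every integer $L\ge L_0$ and every analytic $F:[0,1]^k\to K$, there is an affine family such that, for all $\lambda,\lambda'\in(0,1)^k$,
\begin{equation}\label{main}
\cE(\mu_\lambda)=F(\lambda)-\Big(0,\frac{\cH(\lambda)}{L}\Big),
\qquad
D_{KL}(\mu_\lambda\,|\,\mu_{\lambda'})=\frac{\mathcal D(\lambda\,|\,\lambda')}{L}.
\end{equation}
\end{theorem}

So the divergences inside the family are those of $k$ independent coins, up to scale, while the divergence from $\mu_*$ is practically at our disposal. Taking for $\mu_*$ the measure of maximal entropy, we get the same flexibility for $h(\mu_\lambda)$.

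The term $\cH/L$ is as small as we wish, but our second main result shows that some correction is necessary.

\begin{theorem}\label{rigid}
Let $J\ne\tilde J$ be Jacobians, let $\J_\lambda=(1-\lambda)J+\lambda\tilde J$, and let $I$ be the bounded open interval of all real $\lambda$ for which $\J_\lambda>0$. The functions $h(\mu_\lambda)$ and $D_{KL}(\mu_\lambda\,|\,\mu_*)$ are real-analytic on $I$, and neither of them extends holomorphically across either endpoint of $I$. In particular, neither agrees with a constant, a polynomial or an entire function on any subinterval.
\end{theorem}

Together, the two theorems describe what can happen in the Second problem.

\begin{theorem}\label{proj}
For every H\"older equilibrium probability $\mu_*$ the following hold.
\begin{enumerate}
\item A set $Z\subset[0,1]$ is the set of minimizing parameters of \eqref{second} on some affinely parameterized segment if and only if it is finite and nonempty.
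\item Every nonempty compact subset of a Euclidean space is homeomorphic to the set of minimizers of \eqref{second} on some finite-dimensional compact convex $\Theta$. No set of minimizers contains a segment.
\item If \eqref{second} has a unique minimizer $J_0$ on a segment $\Theta$, then there are $C>0$ and an integer $j\ge1$ such that
\begin{equation}\label{pyth}
D_{KL}(\mu_J\,|\,\mu_*)\ge D_{KL}(\mu_{J_0}\,|\,\mu_*)+C\,D_{KL}(\mu_J\,|\,\mu_{J_0})^j
\end{equation}
for all $J\in\Theta$. For each $j$ there is a segment with a unique minimizer on which \eqref{pyth} fails for every $C>0$.
\end{enumerate}
In all these examples the minimum value can be any number in $(0,D_*)$. Items (1) and (2) also hold for maximizers.
\end{theorem}

The Pythagorean inequality is the case $C=j=1$ of \eqref{pyth}. For integrals no correction term is needed, and we obtain an exact characterization. Denote by $\Rot(\Phi)$ the set of the vectors $\int\Phi\,d\nu$ with $\nu$ invariant.

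\begin{corollary}\label{rot}
Let $r\ge1$ and let $F$ map $[0,1]^k$ into the interior of $\Rot(\Phi)$. There is an affine family, positive on the closed cube, with $\int\Phi\,d\mu_\lambda=F(\lambda)$ for all $\lambda$, if and only if $F$ is analytic. Already for $k=1$, no single H\"older exponent serves for all analytic $F$.

Moreover, every weak$^*$ continuous path of invariant probabilities, parameterized by $[0,1]$, is a uniform weak$^*$ limit of paths $\lambda\mapsto\mu_{(1-\lambda)J+\lambda\tilde J}$.
\end{corollary}

Let us compare these statements with earlier work. Each single interior point of $\Rot(\Phi)$ is attained by a H\"older equilibrium probability, see \cite{KW} and \cite{GKLM}. Analytic paths of ergodic measures with prescribed invariants are studied in \cite{HT}; the constraint here is that the path must be a straight line of Jacobians. For straight lines of \emph{potentials}, Kucherenko and Quas \cite{KQ} realized every admissible convex function as a pressure function, using potentials which are continuous but not H\"older. Ma and Pollicott \cite{MP} showed that some admissible analytic functions cannot be realized by H\"older potentials, and fitted germs up to order two. Theorem \ref{flex} is a global and exact realization inside the H\"older class.

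The idea of simulating a function of $\lambda$ with a coin of unknown bias $\lambda$ comes from the theory of Bernoulli factories \cite{KO}. Nacu and Peres \cite{NP} proved that analyticity corresponds to simulation with exponential tails, and our Lemma \ref{estim} is a variant of their theorem. Rational functions are produced by finite automata in \cite{MoP}, and through stationary laws of finite Markov chains in \cite{MLNW}. We also use markers, a standard device in ergodic theory (see \cite{KS}). What has to be added is that the coin, the markers and the output all live in one stationary process on the given alphabet, with positive transitions, and that the entropy of this process must be controlled exactly.

When the Jacobians depend on finitely many coordinates, the entropy is a finite sum of rational functions times logarithms, and the singularity in Theorem \ref{rigid} is not surprising; see \cite{HM} for related questions on hidden Markov chains. The difficulty in the H\"older case is that positivity may be lost only on a null set, so that the singularity need not show in the first derivative.

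We do not describe the exact class of all functions $\lambda\mapsto D_{KL}(\mu_\lambda\,|\,\mu_*)$, and we do not treat the interpolation of $\log J$ which is also considered in \cite{LR}. Theorem \ref{flex} is proved in Section \ref{sflex}, Theorem \ref{rigid} in Section \ref{srigid}, and their consequences in Section \ref{sproj}.

\section{Preliminaries for the study of affine families}

\subsection{Facts from Thermodynamic Formalism}

Let $\var_nu$ be the supremum of $|u(x)-u(y)|$ over the pairs that agree in the first $n$ coordinates. For $0<\theta<1$, let $\cF_\theta$ be the space of complex functions on $\Omega$ with finite norm
\[
\|u\|_\theta=\|u\|_\infty+|u|_\theta,\qquad |u|_\theta=\sup_{n\ge0}\theta^{-n}\var_nu .
\]
H\"older functions are those which belong to some $\cF_\theta$. This space is a Banach algebra in which the spectrum of a function is its range. We write $S_nu=\sum_{i<n}u\circ\sigma^i$. The cylinder of a word $w$ is $[w]$, and its length is $|w|$.

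For a Jacobian $J$, the Ruelle operator is $\Lop u(x)=\sum_aJ(ax)u(ax)$. We use the following facts from \cite{PP}. The probability $\mu_J$ is fixed by $\Lop^*$, is ergodic and has full support. The continuous fixed points of $\Lop$ are the constants, and $h(\mu_J)=-\int\log J\,d\mu_J$. Iterating $\Lop^*\mu_J=\mu_J$ gives
\begin{equation}\label{change}
\int_{[w]}u\,d\mu_J=\int u(wy)\,e^{S_{|w|}\log J(wy)}\,d\mu_J(y).
\end{equation}
Finally, the integral of a H\"older function against the equilibrium probability depends analytically on the potential in $\cF_\theta$ \cite[Corollary B]{GKLM}.

The Shannon entropy of a probability vector $Q$ is denoted by $H(Q)$. On $\R^{r+1}$ we use the maximum norm, and $K_\delta$ is the closed $\delta$-neighborhood of $K$.

\subsection{Unbiased estimators}

Let $X_1,X_2,\dots$ be independent random vectors in $\{0,1\}^k$ with independent coordinates, the $i$-th coordinate being $1$ with probability $\lambda_i$. Denote their law by $\mathbb P_\lambda$ and the expectation by $\E_\lambda$. The next lemma is proved in the Appendix.

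\begin{lemma}\label{estim}
Let $F:[0,1]^k\to K\subset\R^{r+1}$ be analytic and let $\delta>0$. There are $\rho>1$, an integer $N$, and functions $\psi:(\{0,1\}^k)^N\to K_\delta$ and $\psi_n:(\{0,1\}^k)^n\to\R^{r+1}$, $n\ge1$, such that $\sum_n\rho^n\|\psi_n\|_\infty\le\delta$ and
\[
F(\lambda)=\E_\lambda\psi(X_1,\dots,X_N)+\sum_{n\ge1}\E_\lambda\psi_n(X_1,\dots,X_n),\qquad\lambda\in[0,1]^k.
\]
\end{lemma}

\subsection{Markers and return words}\label{words}

Let $m\ge k+2$ and let $W=12\cdots2$ have length $m$. Two occurrences of $W$ cannot overlap. A word is \emph{free} if it does not contain $W$. A \emph{return word} is a word $Wv$ with $v$ free, and $\cW$ is the set of return words. The points of $[W]$ whose first return to $[W]$ is $y$ are exactly the points $wy$, $w\in\cW$. Every $x\in\Omega$ that contains $W$ is uniquely written as $x=vy$, with $v$ free and $y\in[W]$.

If $P$ is a measure on $\cW$ and $v$ is a word, let $P\langle v\rangle$ be the mass of the return words that end with $v$. If $v$ is free and $a$ is a letter, then $av$ is either free or a return word. In the second case it is the only return word that ends with $av$. Thus
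\begin{equation}\label{tree}
P\langle v\rangle=\sum_aP\langle av\rangle\qquad(v\text{ free}).
\end{equation}
Adding uniform random letters to the left of a free word produces $W$ after a time with exponential tail. Therefore the weights $P(w)=d^{-|w|}$ satisfy $P\langle v\rangle=d^{-|v|}$ whenever $v$ is free or a return word, and $|w|$ has exponential tail under $P$.

The last $k$ letters of $w\in\cW$ form its \emph{coin word} $c(w)$. For $c\in\{1,\dots,d\}^k$ let $\cW_c=\{w\in\cW:c(w)=c\}$, and let $n(c)$ be the number of letters of $c$ different from $1$. We give coin words the law
\[
p_\lambda(c)=\prod_{i=1}^kp_{\lambda_i}(c_i),\qquad p_t(1)=t,\qquad p_t(a)=\frac{1-t}{d-1}\quad(a\ne1).
\]

Fix an integer $L>m+k$. A return word is \emph{short}, \emph{regular} or \emph{long} according as its length is less than, equal to or greater than $L$. The words $W1^jc$, $j\ge0$, show that $\cW_c$ contains words of the three kinds. Normalize the weights $d^{-|w|}$ separately on the short words and on the long words of $\cW_c$. Let $U_c$ be the convex combination of these two probabilities whose mean length is exactly $L$. It is positive on all short and long words of $\cW_c$, and it has finite entropy.

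\section{The existence of affine families with prescribed divergence}\label{sflex}

We regard a Jacobian as a rule for adding letters on the left. After each marker the rule tosses $k$ coins, which is the only place where $\lambda$ enters, and then completes a return word. The law of this word is chosen so that its contribution to $\cE$ equals an estimate of $F(\lambda)$ made from the earlier tosses.

\subsection{Jacobians defined by laws on return words}

Fix $\varepsilon\in(0,1)$. A \emph{control} assigns to each $y\in[W]$ and each coin word $c$ a positive probability vector $q_{y,c}$ on the regular words of $\cW_c$, with H\"older dependence on $y$. Given a control, put
\[
Q_{y,c}=(1-\varepsilon)q_{y,c}+\varepsilon U_c,\qquad P_{\lambda,y}(w)=p_\lambda(c)\,Q_{y,c}(w)\quad(w\in\cW_c).
\]
For a probability $Q$ on $\cW_c$ with finite mean length, and for $y\in[W]$, define $V_c(Q,y)\in\R^{r+1}$ by
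\begin{multline*}
V_c(Q,y)=\frac1L\Big(\sum_wQ(w)S_{|w|}\Phi(wy),\\
-H(Q)-\sum_wQ(w)S_{|w|}\log J_*(wy)-n(c)\log(d-1)\Big).
\end{multline*}

\begin{proposition}\label{build}
Each control defines an affine family with the following properties, for $\lambda,\lambda'\in(0,1)^k$. The measure $\hat\mu_\lambda=L\mu_\lambda|_{[W]}$ is a probability, and
\begin{align}
\hat\mu_\lambda(wB)&=\int_BP_{\lambda,y}(w)\,d\hat\mu_\lambda(y)\qquad(w\in\cW,\ B\subset[W]\text{ Borel}),\label{b1}\\
\cE(\mu_\lambda)&=\int\sum_cp_\lambda(c)\,V_c(Q_{y,c},y)\,d\hat\mu_\lambda(y)-\Big(0,\frac{\cH(\lambda)}L\Big),\label{b2}\\
D_{KL}(\mu_\lambda\,|\,\mu_{\lambda'})&=\mathcal D(\lambda\,|\,\lambda')/L.\label{b3}
\end{align}
\end{proposition}

\begin{proof}
For $\lambda\in(0,1)^k$ and $x=vy$, with $v$ free and $y\in[W]$, set
\[
\J_\lambda(ax)=P_{\lambda,y}\langle av\rangle/P_{\lambda,y}\langle v\rangle .
\]
If $x$ does not contain $W$, set $\J_\lambda(ax)=1/d$. These numbers are positive, and by \eqref{tree} their sum over $a$ is $1$. There are three cases for $x=vy$.
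\begin{itemize}
\item If $|v|<k$, then $\J_\lambda(ax)=p_{\lambda_{k-|v|}}(a)$.
\item If $k\le|v|<L$, then $\J_\lambda(ax)=Q_{y,c}\langle av\rangle/Q_{y,c}\langle v\rangle$, where $c$ consists of the last $k$ letters of $v$. This is independent of $\lambda$ and H\"older in $y$.
\item If $|v|\ge L$, all return words that end with $v$ are long. Their weights are proportional to $d^{-|w|}$, so $\J_\lambda(ax)=1/d$.
\end{itemize}
Thus $\J_\lambda$ is H\"older on each of the finitely many cylinders $[avW]$ with $v$ free and $|v|<L$, and it equals $1/d$ off their union. It is affine in $\lambda$. The coefficients of $\lambda_1,\dots,\lambda_k$ are nonzero and have disjoint supports. So we have an affine family.

For $w\in\cW$ and $y\in[W]$ the product of the Jacobians telescopes:
\[
e^{S_{|w|}\log\J_\lambda(wy)}=P_{\lambda,y}(w).
\]
With \eqref{change} this gives \eqref{b1}. Kac's formula says that $\int u\,d\mu_\lambda$ is the integral over $[W]$ of the Birkhoff sum of $u$ up to the first return. Using \eqref{change} again, we obtain
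\begin{equation}\label{kac}
\int u\,d\mu_\lambda=\int_{[W]}\sum_{w\in\cW}P_{\lambda,y}(w)\,S_{|w|}u(wy)\,d\mu_\lambda(y)
\end{equation}
for continuous $u$. Every $Q_{y,c}$ has mean length $L$, so $u=1$ gives $\mu_\lambda([W])=1/L$.

Now take $u=\Phi$ and $u=\log\J_\lambda-\log J_*$ in \eqref{kac}. Since
\[
\sum_wP_{\lambda,y}(w)\log P_{\lambda,y}(w)=-\cH(\lambda)-\sum_cp_\lambda(c)\big[n(c)\log(d-1)+H(Q_{y,c})\big],
\]
we get \eqref{b2}. Finally, for $u=\log\J_\lambda-\log\J_{\lambda'}$ and $w\in\cW_c$ we have $S_{|w|}u(wy)=\log(p_\lambda(c)/p_{\lambda'}(c))$. This gives \eqref{b3}.
\end{proof}

\subsection{Prescribing the contribution of a return word}

\begin{proposition}\label{select}
Let $K$ be a compact convex subset of the interior of $\cR$. There are $\delta>0$, $m$ and $L_0$ such that, for each $L\ge L_0$, the following holds for all small enough $\varepsilon$. For every H\"older map $\Psi:[W]\to K_{3\delta}$ there is a control with
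\[
V_c(Q_{y,c},y)=\Psi(y)\qquad\text{for all }y\text{ and }c.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: barycentric coordinates.} Choose $\delta>0$ and invariant probabilities $\nu_1,\dots,\nu_s$ such that $K_{4\delta}$ lies in the interior of the convex hull of the points $e_j=\cE(\nu_j)$. Let $\Delta$ be the simplex of probability vectors in $\R^s$.

The map $\beta\mapsto\sum_je_je^{\langle\beta,e_j\rangle}/\sum_je^{\langle\beta,e_j\rangle}$ is a diffeomorphism from $\R^{r+1}$ onto the interior of that convex hull. Its inverse provides a Lipschitz map $z\mapsto t(z)$, from $K_{4\delta}$ into a compact part of the relative interior of $\Delta$, with $\sum_jt_j(z)e_j=z$. On such a compact part, a convex function on $\Delta$ bounded in absolute value by $\eta$ has Lipschitz constant $O(\eta)$. We can therefore fix $\eta\in(0,\delta]$ so that
\begin{equation}\label{lip}
g:\Delta\to[-\eta,\eta]\text{ convex}\quad\Longrightarrow\quad g\circ t\text{ is }\tfrac12\text{-Lipschitz on }K_{4\delta}.
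\end{equation}

\emph{Step 2: regular words that imitate $\nu_j$.} Let $n\ge k$ and $m=n+2$. Write $L-m-k=b(n+1)+l$, with $1\le l\le n+1$. Let $q^j_c$ be the law of the word
\[
W\,1u_1\,1u_2\cdots1u_b\,1^l\,c,
\]
where $u_1,\dots,u_b$ are independent words of length $n$, each with the law given by $\nu_j$. After the initial $W$ there is no run of $n+1$ letters $2$, so this is a regular word of $\cW_c$. The entropy of $q^j_c$ is $bH_n(\nu_j)$, where $H_n(\nu_j)$ is the entropy of the partition into $n$-cylinders.

For H\"older $\varphi$, the sum $S_n\varphi$ oscillates by at most $\sum_i\var_i\varphi$ on each $n$-cylinder. Also $L-bn\le b+3n+3$. Hence
\[
\sum_wq^j_c(w)S_L\varphi(wy)=bn\int\varphi\,d\nu_j+O(b+n),
\]
with a constant that depends only on $\varphi$. Since $b/L\to1/(n+1)$,
\[
\limsup_{L\to\infty}\ \sup_{y,c}|V_c(q^j_c,y)-e_j|\le\Big|\frac{H_n(\nu_j)}{n+1}-h(\nu_j)\Big|+O(1/n).
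\]
The right side tends to $0$ as $n\to\infty$. Fix $n$, and then $L_0>m+k$, so that for all $L\ge L_0$ and all $j$
\[
\sup_{y,c}|V_c(q^j_c,y)-e_j|<\eta/4,\qquad(\log s)/L\le\eta/4 .
\]
Fix such an $L$. After a small perturbation which preserves the first inequality, we may assume that each $q^j_c$ is positive on all regular words of $\cW_c$.

\emph{Step 3: the exact solution.} For $t\in\Delta$ put $q_c(t)=\sum_jt_jq^j_c$ and
\[
g_{y,c}(t)=V_c\big((1-\varepsilon)q_c(t)+\varepsilon U_c,\,y\big)-\sum_jt_je_j .
\]
The first $r$ coordinates of $g_{y,c}$ are affine in $t$, and the last one is convex. We have $0\le H(q_c(t))-\sum_jt_jH(q^j_c)\le\log s$, so $|V_c(q_c(t),y)-\sum_jt_je_j|\le\eta/2$. Moreover, as $q=q_c(t)$ and $U_c$ have disjoint supports,
\[
V_c\big((1-\varepsilon)q+\varepsilon U_c,y\big)=(1-\varepsilon)V_c(q,y)+\varepsilon V_c(U_c,y)-\Big(0,\frac{H(\varepsilon,1-\varepsilon)}L\Big).
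\]
Therefore $|g_{y,c}(t)|\le\eta$ for all $t,y,c$, as soon as $\varepsilon$ is small enough.

By \eqref{lip}, the map $z\mapsto\Psi(y)-g_{y,c}(t(z))$ is a $\frac12$-contraction of $K_{4\delta}$ into itself. Let $z_{y,c}$ be its fixed point, and set $q_{y,c}=q_c(t(z_{y,c}))$. Then
\[
V_c(Q_{y,c},y)=z_{y,c}+g_{y,c}(t(z_{y,c}))=\Psi(y).
\]

It remains to check the regularity in $y$. We have
\[
|z_{y,c}-z_{y',c}|\le2|\Psi(y)-\Psi(y')|+2\sup_t|g_{y,c}(t)-g_{y',c}(t)|.
\]
If $y$ and $y'$ agree in the first $i_0$ coordinates, then
\[
|S_{|w|}\varphi(wy)-S_{|w|}\varphi(wy')|\le\sum_{i>i_0}\var_i\varphi
\]
for every word $w$. So $z_{y,c}$ is H\"older in $y$, and hence so is $q_{y,c}$.
\end{proof}

\subsection{Proof of Theorem \ref{flex}}

We may replace $K$ by its convex hull. Take $\delta,m,L_0$ from Proposition \ref{select}; they do not depend on $F$. Let $L\ge L_0$, apply Lemma \ref{estim} to $F$ and $\delta$, and fix a point $z_0\in K$. Choose $\varepsilon$ small enough for Proposition \ref{select}, and such that
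\[
(1-\varepsilon)^{-1}\le\rho^{1/2},\qquad\big((1-\varepsilon)^{-N}-1\big)\|\psi-z_0\|_\infty\le\delta .
\]

Let $A_n\subset[W]$ be the set of the points $y=w^1\cdots w^ny'$, with $w^1,\dots,w^n$ regular and $y'\in[W]$. For $y\in A_n$ and $j\le n$, let $X_j(y)\in\{0,1\}^k$ record which letters of $c(w^j)$ are equal to $1$. The set $A_n$ and these vectors are determined by the first $nL+m$ coordinates. Define
\[
\Psi=z_0+\frac{\mathbf 1_{A_N}}{(1-\varepsilon)^{N}}\big(\psi(X_1,\dots,X_N)-z_0\big)+\sum_{n\ge1}\frac{\mathbf 1_{A_n}}{(1-\varepsilon)^{n}}\,\psi_n(X_1,\dots,X_n).
\]
The sum of the first two terms lies in $K_{2\delta}$, and the series is bounded by $\delta$. So $\Psi$ takes values in $K_{3\delta}$. The $n$-th term of the series is bounded by $\delta\rho^{-n/2}$ and depends on $nL+m$ coordinates, so $\Psi$ is H\"older.

Propositions \ref{select} and \ref{build} now give an affine family which satisfies the second identity in \eqref{main}, and for which
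\[
\cE(\mu_\lambda)=\int\Psi\,d\hat\mu_\lambda-\big(0,\cH(\lambda)/L\big).
\]

The law of the tosses does not depend on the control. Indeed, for $\omega\in\{0,1\}^k$, the $P_{\lambda,y}$-mass of the regular words whose coin word has pattern $\omega$ is $(1-\varepsilon)\mathbb P_\lambda(X_1=\omega)$, whatever $y$ is. By \eqref{b1} and induction on $n$,
\[
\hat\mu_\lambda\big(A_n\cap\{X_1=\omega_1,\dots,X_n=\omega_n\}\big)=(1-\varepsilon)^n\,\mathbb P_\lambda(X_1=\omega_1,\dots,X_n=\omega_n).
\]
Hence $\int\Psi\,d\hat\mu_\lambda=\E_\lambda\psi+\sum_n\E_\lambda\psi_n=F(\lambda)$. \qed

\section{On the singularities at the ends of a line of Jacobians}\label{srigid}

\subsection{Continuation of the equilibrium probabilities}

Let $G,\tilde G\in\cF_\theta$ be nonnegative, with $\sum_aG(ax)=\sum_a\tilde G(ax)=1$. Suppose that $\J_\lambda=(1-\lambda)G+\lambda\tilde G$ is positive for $0<\lambda<1$. Fix $x_0\in\Omega$, and for complex $\lambda$ define operators on $\cF_\theta$ by
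\[
\Lop_\lambda u(x)=\sum_a\J_\lambda(ax)u(ax),\qquad\Kop_\lambda u=u-\Lop_\lambda u+u(x_0).
\]
Let $\mathcal O_\theta=\{\lambda\in\mathbb C:|\lambda|+|1-\lambda|<1/\theta\}$.

\begin{lemma}\label{cont}
For $\lambda\in\mathcal O_\theta$ the operator $\Kop_\lambda$ is Fredholm of index zero, and $\lambda\mapsto\Kop_\lambda^{-1}$ is meromorphic on $\mathcal O_\theta$. The functionals $\Lambda_\lambda(u)=(\Kop_\lambda^{-1}u)(x_0)$ coincide with $\mu_\lambda$ for $0<\lambda<1$, and $\lambda\mapsto\Lambda_\lambda$ has no pole in $[0,1]$.
\end{lemma}

\begin{proof}
Put $s=|\lambda|+|1-\lambda|$, so that $\sum_a|\J_\lambda(ax)|\le s$. Then
\[
\|\Lop_\lambda u\|_\infty\le s\|u\|_\infty,\qquad|\Lop_\lambda u|_\theta\le\theta s|u|_\theta+d\,|\J_\lambda|_\theta\|u\|_\infty .
\]
By iteration, $\|\Lop_\lambda^nu\|_\theta\le(\theta s)^n\|u\|_\theta+C_n\|u\|_\infty$. The unit ball of $\cF_\theta$ is totally bounded in the uniform norm. Under these conditions, Hennion's theorem \cite{He} bounds the essential spectral radius of $\Lop_\lambda$ by $\theta s<1$. So $I-\Lop_\lambda$ is Fredholm of index zero, and the same holds for its rank one perturbation $\Kop_\lambda$.

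For $0<\lambda<1$ we have $\int\Kop_\lambda u\,d\mu_\lambda=u(x_0)$. If $\Kop_\lambda u=0$, it follows that $u(x_0)=0$ and $\Lop_\lambda u=u$, so $u=0$. Hence $\Kop_\lambda$ is invertible and $\Lambda_\lambda=\mu_\lambda$.

A holomorphic family of Fredholm operators on a connected open set which is invertible at one point has a meromorphic inverse \cite[Section XI.8]{GGK}. Finally, $\|\Lambda_\lambda\|\le1$ on $(0,1)$, which excludes poles in $[0,1]$.
\end{proof}

\subsection{Proof of Theorem \ref{rigid}}

The function $\tilde J-J$ takes both signs, so $I$ is bounded. After an affine change of parameter we may assume that $I=(0,1)$. By symmetry it suffices to treat the endpoint $0$. Write $\J_\lambda=G+\lambda\xi$, with $\xi=\tilde G-G$ and $|\xi|\le1$.

By maximality of $I$, the function $G$ has a zero. At each such zero $\xi>0$, because $\J_{1/2}>0$. By compactness there is $c_0>0$ such that
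\begin{equation}\label{c0}
G(x)\le c_0\quad\Longrightarrow\quad\xi(x)\ge c_0 .
\end{equation}

Choose $\theta$ with $G,\xi,\log J_*\in\cF_\theta$. We apply Lemma \ref{cont} in the larger space $\cF_\kappa$, where $\kappa=\theta^{1/2}$. We have $D_{KL}(\mu_\lambda\,|\,\mu_*)=-h(\mu_\lambda)-\Lambda_\lambda(\log J_*)$, and the last term is holomorphic near $[0,1]$. So it is enough to study the entropy. With $\chi(z)=-z\log z$ and $(\Sigma u)(x)=\sum_au(ax)$, it is given by
\begin{equation}\label{ent}
h(\mu_\lambda)=\Lambda_\lambda\big(\Sigma\chi(\J_\lambda)\big),
\end{equation}
which is real-analytic on $(0,1)$.

Suppose, for a contradiction, that \eqref{ent} extends to a holomorphic function $f$ on a disc centered at $0$. The functional $\Lambda_0$ is a limit of probabilities. It is therefore given by a probability $\mu_0$, and $\Lop_0^*\mu_0=\mu_0$.

\medskip
\emph{Step 1: the set $Y=\{x:\min_aG(ax)=0\}$ is $\mu_0$-null.} Since $\chi$ is $\frac12$-H\"older on $[0,1]$, we have $\chi(G)\in\cF_\kappa$. Also $\|\Lambda_\lambda-\Lambda_0\|=O(\lambda)$. Hence, as $\lambda\downarrow0$,
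\[
f(\lambda)-f(0)=\int\Sigma\big[\chi(\J_\lambda)-\chi(G)\big]\,d\mu_\lambda+O(\lambda).
\]
By concavity, $\chi(\J_\lambda)-\chi(G)\ge-\lambda$ everywhere.

At the points where $G\le\lambda^{1/2}$, for small $\lambda$, \eqref{c0} gives $G+c_0\lambda\le\J_\lambda\le2\lambda^{1/2}$. On $(0,2\lambda^{1/2}]$ we have $\chi'\ge\frac14\log(1/\lambda)$. So at these points $\chi(\J_\lambda)-\chi(G)\ge\frac{c_0}4\lambda\log(1/\lambda)$.

Put $b_\lambda(x)=\max\{0,1-\lambda^{-1/2}\min_aG(ax)\}$. Then $b_\lambda=1$ on $Y$ and $\|b_\lambda\|_\kappa=O(\lambda^{-1/2})$, so $\int b_\lambda\,d\mu_\lambda\ge\mu_0(Y)-O(\lambda^{1/2})$. Therefore
\[
f(\lambda)-f(0)\ge\frac{c_0}4\,\lambda\log(1/\lambda)\big(\mu_0(Y)-O(\lambda^{1/2})\big)-O(\lambda).
\]
As $f'(0)$ is finite, $\mu_0(Y)=0$.

\medskip
\emph{Step 2: $\Kop_0$ is invertible.} We have $\mu_0([aw])=\int_{[w]}G(ax)\,d\mu_0(x)$. By Step 1 and induction on $|w|$, the measure $\mu_0$ has full support.

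Let $\Kop_0u=0$; we may take $u$ real. Integrating against $\mu_0$ gives $u(x_0)=0$, so $\Lop_0u=u$. Then
\[
\int\sum_aG(ax)\big(u(ax)-u(x)\big)^2d\mu_0(x)=\int\big(\Lop_0(u^2)-2u\Lop_0u+u^2\big)\,d\mu_0=0 .
\]
Thus $u(ax)=u(x)$ for all $a$ and $\mu_0$-almost all $x$, and by continuity for all $x$. So $u$ is constant, hence zero. Since the index is zero, $\Kop_0$ is invertible. Consequently $\Kop_\lambda^{-1}$ is bounded on $\cF_\kappa$ uniformly for $\lambda$ near $0$.

\medskip
\emph{Step 3: the jump across the negative axis.} For small $t>0$ write $\J_{-t}=\J^+-\J^-$ for the decomposition into positive and negative parts, and set $g_t=\Sigma\J^-$. This function is continuous, nonnegative and not identically zero. We claim that
\begin{equation}\label{jump}
\Lambda_{-t}(g_t)=0 .
\end{equation}

If $\lambda$ is small and $\lambda\notin(-\infty,0]$, the range of $\J_\lambda$ avoids $(-\infty,0]$, because $G>0$ wherever $\xi=0$. By the holomorphic functional calculus in $\cF_\kappa$, the right side of \eqref{ent}, with the principal logarithm, is holomorphic on a small slit disc. It therefore equals $f$ there.

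Let $\lambda=-t+i\tau$ with $\tau\downarrow0$. By \eqref{c0}, all values of $\J_\lambda$ lie in
\[
\{z:|z|\le2,\ \operatorname{Im}z\ge0\text{ or }\operatorname{Re}z\ge0\}.
\]
On this set $\chi$, taken with $\arg z\in[-\pi/2,\pi]$, is $\frac34$-H\"older. So the functions $\chi(\J_\lambda)$ converge uniformly and are bounded in $\cF_{\theta^{3/4}}$. The inequality
\[
\var_nu\le(2\|u\|_\infty)^{1/3}\,|u|_{\theta^{3/4}}^{2/3}\,\kappa^n
\]
shows that they converge in $\cF_\kappa$. The imaginary part of the limit is $\pi\J^-$. As $\Lambda_{-t}$ is a real functional, $\operatorname{Im}f(-t)=\pi\Lambda_{-t}(g_t)$. But $f$ is real on the real axis, and \eqref{jump} follows.

\medskip
\emph{Step 4: the jump cannot vanish.} The functional $\Lambda_{-t}$ need not be positive, so \eqref{jump} is not yet a contradiction. We compare $\Lambda_{-t}$ with a positive measure.

Let $\Lop^\pm u=\Sigma(\J^\pm u)$. Then $\Lop_{-t}=\Lop^+-\Lop^-$, $\Lop^-1=g_t$ and $\Lop^+1=1+g_t$. By the Schauder--Tychonoff theorem there is a probability $\nu$ with
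\[
(\Lop^+)^*\nu=(1+\nu(g_t))\,\nu .
\]
Let $u=\Kop_{-t}^{-1}g_t$. By \eqref{jump} we have $u(x_0)=0$, so $g_t=u-\Lop^+u+\Lop^-u$. Integrating, and using $|\Lop^-u|\le\|u\|_\infty g_t$, we get
\[
\nu(g_t)=-\nu(g_t)\nu(u)+\nu(\Lop^-u)\le2\|u\|_\infty\,\nu(g_t).
\]
Now $\|g_t\|_\infty=O(t)$ and $|g_t|_\theta=O(1)$, so $\|g_t\|_\kappa=O(t^{1/2})$. By Step 2, $\|u\|_\infty=O(t^{1/2})$. Hence $\nu(g_t)=0$ for all small $t$.

It follows that $(\Lop^-)^*\nu=0$ and $\Lop_{-t}^*\nu=\nu$. So $\nu(\Kop_{-t}\varphi)=\varphi(x_0)$ for all $\varphi\in\cF_\kappa$, that is, $\nu=\Lambda_{-t}$.

For each word $w$, the function $\lambda\mapsto\Lambda_\lambda(\mathbf 1_{[w]})$ is holomorphic near $[0,1]$ and positive on $(0,1)$. Choose a small $t$ such that none of these countably many functions vanishes at $-t$. Then $\nu$ has full support, and so $\nu(g_t)>0$. This is the desired contradiction.

The last assertion of the theorem follows from the identity theorem. \qed

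\section{Information projections and Pythagorean inequalities}\label{sproj}

\subsection{Prescribing an analytic set of minimizers}

The uniformity of $L_0$ in Theorem \ref{flex} allows us to absorb the correction term.

\begin{proposition}\label{zero}
Let $\Gamma\ge0$ be analytic on $[0,1]^k$, with no zero on the boundary of the cube. Let $B\subset(0,1)^k$ be compact, let $D_0\in(0,D_*)$, and choose a sign. There are an affine family satisfying \eqref{b3} for some $L$, and a continuous function $A>0$ on $B$, such that
\[
D_{KL}(\mu_\lambda\,|\,\mu_*)=D_0\pm\Gamma(\lambda)A(\lambda),\qquad\lambda\in B .
\]
\end{proposition}

\begin{proof}
Let $Z$ be the zero set of $\Gamma$ in the cube. Take an open box $U\supset[0,1]^k$ on which $\Gamma$ is real-analytic and has no other zeros. It is covered by $U_1=(0,1)^k$ and $U_2=U\setminus Z$.

By the real-analytic version of Cartan's Theorem B \cite{Ca}, the first cohomology group of $U$ with coefficients in the sheaf of real-analytic functions vanishes. So $\cH/\Gamma=A_1+A_2$ on $U_1\cap U_2$, with $A_i$ real-analytic on $U_i$. The functions $\cH-\Gamma A_1$ on $U_1$ and $\Gamma A_2$ on $U_2$ glue to a real-analytic function $R$ on $U$. Thus $\cH=R+\Gamma A_1$ on $(0,1)^k$.

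Fix $\gamma>0$ so small that $D_0\pm\gamma\Gamma$ maps the cube into $(0,D_*)$. For all large $L$, the functions $F_L=D_0\pm\gamma\Gamma+R/L$ take values in one compact subinterval $K$ of $(0,D_*)$. Theorem \ref{flex}, with $r=0$, gives an affine family with
\[
D_{KL}(\mu_\lambda\,|\,\mu_*)=F_L-\cH/L=D_0\pm\Gamma\cdot(\gamma\mp A_1/L).
\]
The last factor is positive on $B$ when $L$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{proj}}

(1) By Theorem \ref{rigid}, the divergence is analytic and nonconstant on an open interval containing the parameters of a given segment. So it has finitely many minimizers on the segment. Conversely, identify $[0,1]$ affinely with $B=[\frac13,\frac23]$, and apply Proposition \ref{zero} to $\Gamma(\lambda)=\prod_{z\in Z}(\lambda-z)^2$.

(2) By inverse stereographic projection, the given compact set is homeomorphic to a subset $Z$ of a round sphere in $(0,1)^k$, for some $k$. Let $B$ be the closed ball bounded by this sphere, and let $\Gamma$ be the square of the quadratic polynomial that defines the sphere. Apply Proposition \ref{zero}, and take $\Theta=\{\J_\lambda:\lambda\in\operatorname{conv}Z\}$. The convex hull of $Z$ meets the sphere exactly in $Z$, so the set of minimizing parameters is $Z$. No set of minimizers contains a segment, by Theorem \ref{rigid}.

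The negative sign in Proposition \ref{zero} gives (1) and (2) for maximizers.

(3) Let $\lambda_0$ be the parameter of the unique minimizer. By Theorem \ref{rigid}, the function $D_{KL}(\mu_\lambda\,|\,\mu_*)-D_{KL}(\mu_{\lambda_0}\,|\,\mu_*)$ vanishes to finite order at $\lambda_0$. It is positive elsewhere on the segment, so it is at least $C_1|\lambda-\lambda_0|^{2j}$ for some $j$ and $C_1>0$. On the other hand, the inequality $\log z\le z-1$ gives
\[
D_{KL}(\mu_\lambda\,|\,\mu_{\lambda_0})\le\int\sum_a\frac{(\J_\lambda-\J_{\lambda_0})^2}{\J_{\lambda_0}}(ax)\,d\mu_\lambda(x)\le C_2|\lambda-\lambda_0|^2 .
\]
This proves \eqref{pyth}.

Now let $j$ be given. Apply Proposition \ref{zero} with $B=[\frac13,\frac23]$ and $\Gamma(\lambda)=(\lambda-\frac12)^{2j+2}$. The unique minimizer is $\lambda_0=\frac12$, and the divergence exceeds its minimum by $O(|\lambda-\frac12|^{2j+2})$. By \eqref{b3} and Pinsker's inequality, $D_{KL}(\mu_\lambda\,|\,\mu_{\lambda_0})\ge\frac2L(\lambda-\frac12)^2$. So \eqref{pyth} fails near $\frac12$, whatever $C>0$ is. \qed

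\subsection{Proof of Corollary \ref{rot}}

Analyticity of $F$ is necessary, because $\lambda\mapsto\log\J_\lambda$ is an analytic map into some $\cF_\theta$.

Conversely, let $F$ be analytic. It extends to a slightly larger closed cube, with values in a compact subset $K'$ of the interior of $\Rot(\Phi)$. Take for $\mu_*$ the measure of maximal entropy, so that $D_{KL}(\nu\,|\,\mu_*)=\log d-h(\nu)$.

Periodic measures are dense among invariant probabilities \cite{Si}. Hence every interior point of $\Rot(\Phi)$ is attained by a finite convex combination of them, which has zero entropy. So $\cR$ contains the cone with base $\operatorname{int}\Rot(\Phi)\times\{\log d\}$ and vertex $(\int\Phi\,d\mu_*,0)$. For small $\eta>0$, the set $K'\times\{\log d-\eta\}$ lies in the interior of this cone. Apply Theorem \ref{flex} on the larger cube to $(F,\log d-\eta)$, and restrict to the original cube.

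Next, let $k=1$ and fix $\theta$, which we may increase so that $\Phi$ has coordinates in $\cF_\theta$. If $\J_0,\J_1\in\cF_\theta$, then $F$ extends meromorphically to $\mathcal O_\theta$ by Lemma \ref{cont}. Take an interior point $z_0$ of $\Rot(\Phi)$, a small vector $e\ne0$, and $t>0$ with $1+2t<1/\theta$. The analytic map $F(\lambda)=z_0+e\sqrt{\lambda+t}$ has a branch point in $\mathcal O_\theta$. So it cannot be realized in $\cF_\theta$.

Finally, let $(\nu_\lambda)$ be a continuous path of invariant probabilities and fix $n$. The marginals of invariant probabilities on $n$-cylinders form a convex set. Choose indicators of $n$-cylinders that are affine coordinates on this set, and let them be the coordinates of $\Phi$. Then $\Rot(\Phi)$ has nonempty interior. Contract the path $\int\Phi\,d\nu_\lambda$ slightly towards an interior point, approximate it uniformly by a polynomial path, and realize the latter by the first part. The $n$-marginals of the resulting $\mu_\lambda$ are uniformly as close as we wish to those of $\nu_\lambda$. \qed

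\section{Appendix -- On unbiased estimators of analytic functions}

We prove Lemma \ref{estim}. Choose $R>1$ so that $F$ extends holomorphically to a neighborhood of the $k$-th power of the closed ellipse $\{|z|+|1-z|\le R\}$. For $z$ on the boundary of this ellipse put
\[
u=\frac{(1-z)\,|z|}{z\,|1-z|},\qquad a=a(z)=\frac1{1-u}.
\]
Here $|u|=1$, and $u\ne1$ because $z\notin[0,1]$. We have $1-a=-ua$, so $|a|=|1-a|\ge\frac12$. Also $z-a=-a(zu+1-z)$, so $|z-a|=R|a|$.

It follows that $|X-a|/|z-a|=1/R$ for both $X=0$ and $X=1$. Therefore, for $\lambda_i\in[0,1]$,
\[
\frac1{z-\lambda_i}=\frac1{z-a}\sum_{n\ge0}\Big(\frac{\lambda_i-a}{z-a}\Big)^n=\frac1{z-a}\sum_{n\ge0}\E_\lambda\prod_{j=1}^n\frac{X_{j,i}-a}{z-a},
\]
and the $n$-th product has modulus $R^{-n}$.

Insert these series in the $k$-fold Cauchy formula for $F$, and use the independence of the coordinates. Group the terms according to $n=\max(n_1,\dots,n_k)$ and take real parts. We obtain
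\[
F(\lambda)=\sum_{n\ge0}\E_\lambda f_n(X_1,\dots,X_n),\qquad\|f_n\|_\infty\le CR^{-n}.
\]
Fix $1<\rho<R$, and take $n_0$ with $\sum_{n>n_0}\rho^n\|f_n\|_\infty\le\delta/2$. Set $\psi_n=f_n$ for $n>n_0$, and $\psi_n=0$ otherwise. The polynomial $P(\lambda)=\sum_{n\le n_0}\E_\lambda f_n$ maps the cube into $K_{\delta/2}$.

Let $N$ exceed the degree of $P$, and let $s_i=\sum_{j\le N}X_{j,i}$. Define $\psi$ by replacing, in each monomial of $P$, every factor $\lambda_i^l$ by
\[
\frac{s_i(s_i-1)\cdots(s_i-l+1)}{N(N-1)\cdots(N-l+1)}.
\]
Then $\E_\lambda\psi=P(\lambda)$, and $\psi=P(s_1/N,\dots,s_k/N)+O(1/N)$ uniformly. For large $N$, the function $\psi$ takes values in $K_\delta$. \qed

\end{document}
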